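# Optimal delay distributions for synaptic filtering in leaky integrate-and-fire networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean-field theory, exponentially filtered synaptic currents and exponentially distributed delays give the same population dynamics when the synaptic variance $\sigma_I^2$ is negligible. We determine how far a better choice of delays can improve this equivalence. We use the Fokker–Planck description of leaky integrate-and-fire neurons, with fixed nonzero external white noise and small $\sigma_I$. The delay network has the same neurons, synaptic efficacy and firing rate. Its delay distribution is arbitrary, and its number of contacts and external input may be adjusted, the total variance by $O(\sigma_I^2)$. The error is the largest mismatch between the two rate-to-rate transfer functions. Let $\tau_s$ be the synaptic time constant and $\tau_r$ the relaxation time of the neuron's slowest mode. For excitatory synapses with $\tau_s>\tau_r$, we construct a delay distribution with *zero* error. If $\tau_s<\tau_r$ and the slowest modes form one simple oscillatory pair, the least error has exact order $\sigma_I^{2/(1-\tau_s/\tau_r)}$, outside a discrete set of $\tau_s$. In both cases inhibition adds a term of exact order $\sigma_I^6$, and the matched exponential distribution has error of order $\sigma_I^2$. None of these delay networks matches the stationary gain curve to better than order $\sigma_I^2$.

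## I. Introduction

A message between neurons can be spread in time at its destination, by a synaptic filter, or on its way, by axons with different delays. Biggio, Storace and Mattia [1,2] called these mechanisms local and distributed inertia. At zeroth order in the synaptic fluctuations, they showed that both lead to the same emission rate equation when the delay distribution has the shape of the synaptic current.

The two mechanisms differ at the next order, because a filter smooths the input fluctuations and delays leave them white. One may still hope to absorb this difference by reshaping the delay distribution, which offers a whole function to adjust. The main constraint is that the number of axons with a given delay cannot be negative. How accurate can the equivalence be made under this constraint? Existing reductions of colored noise treat fast [3,4] or slow [5,6] synapses, and do not optimize over delays.

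Here we answer this question for the linear response of leaky integrate-and-fire (LIF) networks, in the diffusion approximation, with weak synaptic noise and fixed external white noise. Filtering displaces the slowest mode of the population slightly. To imitate the displacement, the delay distribution must contain a small copy of that mode. If the synapse is slower than the mode, the exponential part of the distribution covers the copy at all times, and excitatory networks can be matched exactly. If the synapse is faster and the mode oscillates, the required distribution eventually turns negative. For a simple mode and generic $\tau_s$, this gives a lower bound with a continuously varying exponent, which we match by a construction. Theorem 1 states these results. Theorem 2 shows that the improvement does not extend to the nonlinear gain curve.

## II. Local and distributed inertia in LIF networks

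Time is measured in membrane time constants. Each neuron obeys
$$\dot V=-V+\mu_{ext}+I+\sqrt{2D}\,\xi_{ext},\qquad D>0,$$
and is reset at once to $v<\theta$ when it reaches the threshold $\theta$. It has $C$ contacts of efficacy $J$ with neurons firing at rate $u(t)$. Put $K=JC\ne0$. As in [1], the two kinds of inertia are
$$\tau_s\dot I=-I+Ku+\sqrt{JKu}\;\xi\qquad\text{and}\qquad I=K\,\rho*u+\sqrt{JK\,\rho*u}\;\xi ,\tag{1}$$
where $\xi,\xi_{ext}$ are independent unit white noises. Here $\rho$ is a nonnegative measure on $[0,\infty)$, whose mass is the number of contacts divided by $C$. We write $s=1/\tau_s$ and $h(t)=se^{-st}$. Hats denote Laplace transforms.

Consider an asynchronous state $u=\nu^*$ of the filtered network, and put
$$\mu=\mu_{ext}+K\nu^*,\qquad \varepsilon=\sigma_I^2/2=JK\nu^*/2,\qquad j=J/2 .$$
We fix $\theta,v,\mu,D,K,\tau_s$ and let $\varepsilon\to0$. The rate $\nu^*$, found in Sec. III, has a positive limit and determines $\mu_{ext}$ and $J$. Thus $\varepsilon$, $|j|$ and $1/C$ have the same order.

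Fix any $B\ge2$. A delay network is *admissible* if:

- it has the same neurons and the same $J$;
- $\rho$ has mass at most $B$;
- its external input is tuned so that its stationary rate is $\nu^*$ and its total diffusion coefficient is $D_d=D+\beta\varepsilon$, with $|\beta|\le B$.

We call its total mean input $\mu_d$. The prescription of [1], with the bias adjusted to match the rate, is $\rho=h$, $\beta=1$. Constants in $O,\lesssim,\gtrsim,\asymp$ may depend on the fixed parameters and on $B$, but not on $\varepsilon,\rho,\beta$.

Let $L_s(z)$ and $L_d(z)$ be the linear responses of the emission rate to $u$ in the two models. The poles of the recurrent network solve $L(z)=1$, and $|1-L(i\omega)|^2$ is the denominator of the power spectrum in [1]. We study
$$E=\inf_{\text{admissible}}\ \sup_{\omega\in\mathbb R}|L_d(i\omega)-L_s(i\omega)| .$$

### A. The white-noise neuron

For white noise with parameters $(\mu,D)$, the Fokker–Planck operator is
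$$Ap=Dp''+[(x-\mu)p]'+f(p)\delta_v,\qquad p(\theta)=0,\qquad f(p)=-Dp'(\theta).$$
It acts on $H=L^2((-\infty,\theta),e^{(x-\mu)^2/2D}dx)$. Let $H_0$ be the subspace of functions with zero integral. For $\operatorname{Re}z>0$ define
$$W_z(x)=\frac1{\Gamma(z)}\int_0^\infty t^{z-1}e^{t(x-\mu)-Dt^2/2}\,dt .$$
Up to elementary factors this is a parabolic cylinder function. It extends to an entire function of $z$ of order one, and grows at most polynomially as $x\to-\infty$. It satisfies
$$DW_z''+(\mu-x)W_z'=zW_z,\qquad W_z'=zW_{z+1},\qquad W_0=1,\qquad W_{-1}=\mu-x.$$
Put
$$M(z)=\frac{W_z(\theta)-W_z(v)}{z},\qquad g(z)=\frac{M(z+1)}{M(z)},\qquad q(z)=(z+1)g(z).$$
For $\operatorname{Re}z>-1$,
$$\Gamma(z+1)M(z)=\int_0^\infty t^{z-1}(e^{t\theta}-e^{tv})e^{-\mu t-Dt^2/2}\,dt .\tag{2}$$
Since also $M(-1)=\theta-v$, we have $M>0$ on $[-1,\infty)$. Strict log-convexity of (2) shows that $q$ is strictly increasing on $(-1,\infty)$. Differentiating (2) gives
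$$\partial_\mu M(z)=-(z+1)M(z+1),\qquad \partial_DM(z)=\tfrac12q(z+1)\,\partial_\mu M(z).\tag{3}$$
For $p$ in the domain of $A$, integration by parts gives
$$\int W_z\,(z-A)p=zM(z)f(p),\qquad -\int W_z\,p'=z\int W_{z+1}\,p .\tag{4}$$

Appendix A shows that the spectrum of $A$ on $H_0$ is the zero set of $M$, which lies in $\operatorname{Re}z<0$, and that simple zeros are simple eigenvalues. It also shows that, for large $z$ in any sector $|\arg z|\le\pi-\delta$,
$$q(z)=\sqrt{z/D}+\frac{\theta-\mu}{2D}+O(|z|^{-1/2}),\tag{5}$$
locally uniformly in $(\mu,D)$, and that $X=(z-A)^{-1}p$ satisfies
$$|z|\,\|X\|+|z|^{1/2}\|X'\|+|z|^{1/4}|f(X)|\lesssim\|p\| .\tag{6}$$

The stationary rate is $\nu=1/M(0)$. Its responses to modulations of $\mu$ and of $D$ are $\nu g(z)$ and $\nu(z+1)g(z)g(z+1)$, respectively [7,8]. Using a subscript $d$ for evaluation at $(\mu_d,D_d)$, we therefore have
$$L_d=K\nu^*g_d\,(1+j\varphi)\,\hat\rho,\qquad \varphi(z)=(z+1)g_d(z+1).\tag{7}$$

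Let $-\gamma$ be the largest real part of a zero of $M$, and put $\tau_r=1/\gamma$. We consider three cases.

- **(a)** $\tau_s>\tau_r$.
- **(b)** $\tau_s<\tau_r$, and the only zero with real part $-\gamma$ is a simple real zero $\lambda$.
- **(c)** $\tau_s<\tau_r$, and the only such zeros are a simple pair $\lambda=-\gamma+i\Omega$ and $\bar\lambda$, with $\Omega>0$.

All three occur (Appendix B). In particular, (c) holds for any given $\tau_s$ in the drift-dominated regime $\mu>\theta$, once $D$ is small enough.

## III. Reduction of the filtered response

Write $I=K\nu^*+by$ with $b=\sqrt{\varepsilon s}$, so that $y$ has unit stationary variance. Expand the joint density of $(V,y)$ as
$$\sum_{n\ge0} p_n(x)\,\mathrm{He}_n(y)\,e^{-y^2/2}/\sqrt{2\pi n!}\,.$$
On sequences $(p_n)\in\ell^2(H)$, the Fokker–Planck operator becomes
$$\mathcal A=\mathcal A_0-b(a+a^\dagger)\partial_x,\qquad \mathcal A_0=A-s\,a^\dagger a .$$
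Here $a,a^\dagger$ are the usual ladder operators in $n$, with $a^\dagger=-\partial_y$. The emission rate is $f(p_0)$.

By (6), the operator $T(z)=(a+a^\dagger)\partial_x(z-\mathcal A_0)^{-1}$ is bounded on $\ell^2(H_0)$ whenever no $z+ns$ is a zero of $M$. Indeed, the factor $\sqrt{n+1}$ from the ladder operators is offset by $|z+ns|^{-1/2}$. For small $b$ we thus have the convergent expansion
$$(z-\mathcal A)^{-1}=(z-\mathcal A_0)^{-1}\,[1+bT(z)]^{-1}.\tag{8}$$

### A. Stationary rate and slowest mode

Let $\phi_0$ be the stationary density of $A$. The normalized stationary solution of $\mathcal A$ is
$$P=(p_n)=(\phi_0,0,\dots)+b\,(-\mathcal A)^{-1}(0,-\phi_0',0,\dots).$$
It is analytic in $b$, and $p_n$ has the parity of $n$ under $b\to-b$. The operator $T(0)$ is also bounded for the norm $(\sum4^n\|p_n\|^2)^{1/2}$, so the $p_n$ decay geometrically in graph norm.

In cases (b) and (c), $\lambda$ is an isolated simple eigenvalue of $\mathcal A_0$ on $\ell^2(H_0)$. Under a relatively bounded perturbation, such an eigenvalue and its eigenvector depend analytically on the coupling, and no other spectrum appears nearby [9]. Call the continued eigenvalue $\lambda_s$. It is even in $b$.

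One calculation gives the shifts of both the rate and the eigenvalue. Let $Ap=\ell p$ and $f(p)=1$, where $\ell=0$ or $\ell=\lambda$. By (4), $\int W_zp=zM(z)/(z-\ell)$. The $n=1$ component of the perturbed eigenvector is $bX$ to leading order, where $(\ell+s-A)X=-p'$. Testing this equation against $W_z/z$ gives
$$\frac{\ell+s-z}{z}\int W_zX+M(z)f(X)=\frac{(z+1)M(z+1)}{z+1-\ell}.$$
At $z=\ell+s$ we find $f(X)=q(\ell+s)/(s+1)$. At $z=\ell+1$ we then find
$$s\int W_{\ell+1}X=(\ell+1)M(\ell+1)\Lambda(\ell),\qquad \Lambda(\ell)=\frac{s}{s-1}\left[\frac{q(\ell+1)}2-\frac{q(\ell+s)}{s+1}\right],$$
with the value at $s=1$ defined by continuity.

The $n=0$ component $X_0$ of the eigenvector satisfies $(\ell_s-A)X_0=-bX_1'$, where $\ell_s$ is $0$ or $\lambda_s$. Test this against $W_z/z$ and let $z\to\ell$. The result is
$$\nu^*=\nu+\varepsilon\Lambda(0)\,\partial_\mu\nu+O(\varepsilon^2),\qquad \lambda_s=\lambda+\varepsilon\Lambda(\lambda)\,\partial_\mu\lambda+O(\varepsilon^2).\tag{9}$$
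By (3), $\partial_\mu\nu=M(1)/M(0)^2>0$ and $\partial_\mu\lambda=(\lambda+1)M(\lambda+1)/M'(\lambda)\ne0$. The formula for $\nu^*$ holds for every $\tau_s$, without any assumption on the modes.

For an admissible delay network, (3) and equality of the rates give
$$\mu_d-\mu=\varepsilon[\Lambda(0)-\beta q(1)/2]+O(\varepsilon^2).$$
Its eigenvalue $\lambda_d$ near $\lambda$ therefore satisfies
$$\lambda_s-\lambda_d=\varepsilon\,[Z(s)-\beta Y]\,\partial_\mu\lambda+O(\varepsilon^2),\tag{10}$$
where $Z(s)=\Lambda(\lambda)-\Lambda(0)$ and $Y=[q(\lambda+1)-q(1)]/2$.

*In case (b) the sign of the mismatch can be chosen.* We have $Y<0$. This follows from monotonicity of $q$ if $\lambda+1>-1$, and from $q(\lambda+1)\le0$ otherwise. So some fixed $\beta$ gives
$$\lambda_s-\lambda_d\gtrsim\varepsilon .\tag{11}$$

*In case (c) the mismatch generically cannot be removed.* The function $Z$ is meromorphic in $s$ and analytic for $\operatorname{Re}s>0$. It has a pole at $s=-2i\Omega$, where $\lambda+s=\bar\lambda$. It has none at $s=2i\Omega$. Hence no nonzero multiple of $Z$ is real on the whole positive axis.

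Let $\mathcal X$ be the set of $\tau_s<\tau_r$ for which $Z(s)\in Y\mathbb R$. Apply the identity theorem to $\operatorname{Im}(Z/Y)$ on the positive axis, or to $Z$ if $Y=0$. It shows that $\mathcal X$ can accumulate only at $0$. For $\tau_s\notin\mathcal X$, every admissible network has
$$|\lambda_s-\lambda_d|\asymp\varepsilon .\tag{12}$$

### B. The transfer function

Choose $\gamma_1<\gamma_2$ in the interval $(s,\min(\gamma,2s))$ in case (a). In cases (b) and (c), choose them in $(\gamma,\min(s,\gamma+1))$, so that only the slowest zeros of $M$ have $\operatorname{Re}z\ge-\gamma_2$. Let
$$\Sigma=\{z:\ |\arg(z+\gamma_2)|\le\pi/2+\delta\}.$$
By (5), for small $\delta>0$ this sector contains no further zeros of $M(z)$, and no zeros of $M(z+n)$ or $M(z+ns)$ for $n\ge1$. Let $\Sigma^\circ$ be $\Sigma$ with small fixed discs removed around the slowest zeros. Write $\langle z\rangle=1+|z|$.

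Let $\mathfrak A$ be the Banach algebra of analytic functions on $\Sigma$ with finite norm
$$|\eta(\infty)|+\sup_\Sigma\,\langle z\rangle^{1/4}|\eta(z)-\eta(\infty)| .$$

**Lemma 1.** *In cases (a)–(c), $L_s=K\nu^*g_d\,\hat h\,Q$, where*
$$Q(z)=1+\varepsilon\eta(z)+\sum\frac{r}{z-\lambda_s},\qquad \|\eta\|_{\mathfrak A}\lesssim1,\qquad r=(\lambda_s-\lambda_d)[1+O(\varepsilon)].\tag{13}$$
*The sum is empty in case (a), has one term in case (b), and has two conjugate terms in case (c).*

*Proof.* A unit modulation of $u$ produces the source $(sK/b)a^\dagger P+(s/\nu^*)a^{\dagger2}P$. Since $[\mathcal A,a^\dagger]=-sa^\dagger-b\partial_x$ and $\mathcal AP=0$,
$$(z-\mathcal A)a^{\dagger m}P=(z+ms)a^{\dagger m}P+mb\,\partial_xa^{\dagger(m-1)}P,\qquad m=1,2.$$
The vectors $a^{\dagger m}P$ have no $n=0$ component. Therefore
$$L_s=K\hat hR_1+\frac{2sb}{\nu^*(z+2s)}R_2,$$
where $R_m$ is the emission rate of $(z-\mathcal A)^{-1}(-\partial_xa^{\dagger(m-1)}P)$.

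On $\Sigma^\circ$, the operator $T(z)$ is uniformly bounded. If $X=(z-\mathcal A)^{-1}S$ with $S\in\ell^2(H_0)$, then (6) and (8) give $\|X_1'\|\lesssim\langle z\rangle^{-1/2}(\|S_1\|+b\|S\|)$. Since $(z-A)X_0=S_0-bX_1'$, it follows that
$$f(X_0)=f\big((z-A)^{-1}S_0\big)+O\big(b\langle z\rangle^{-3/4}(\|S_1\|+b\|S\|)\big).$$

For $R_2$ we have $S_0=0$, so $R_2=O(b\langle z\rangle^{-3/4})$. For $R_1$ we have $\|S_1\|=\|p_1'\|=O(b)$. Its main term follows from (4) and $Ap_0=bp_1'$:
$$f\big((z-A)^{-1}(-p_0')\big)=\frac{\int W_{z+1}p_0}{M(z)}=g(z)\big[\nu^*+b\,f\big((z+1-A)^{-1}p_1'\big)\big].$$
On $\Sigma^\circ$ we have $|g|\asymp|g_d|\asymp\langle z\rangle^{-1/2}$. Hence $Q=g/g_d+O(\varepsilon\langle z\rangle^{-1/4})$ there.

By Cauchy's estimate, (5) can be differentiated in $z$. Together with (3), this gives
$$\partial_\mu\log g=q(z)-q(z+1)=O(\langle z\rangle^{-1/2}),$$
$$\partial_D\log g=\tfrac12q(z+1)[q(z)-q(z+2)]=-\tfrac1{2D}+O(\langle z\rangle^{-1/2}).$$
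Thus $Q=\sqrt{D_d/D}+O(\varepsilon\langle z\rangle^{-1/4})$ on $\Sigma^\circ$.

In each removed disc, $R_1$ and $R_2$ have at most a simple pole at $\lambda_s$, while $1/g_d$ is analytic and vanishes at $\lambda_d$. So $Q\,(z-\lambda_s)/(z-\lambda_d)$ is analytic in the disc. It equals $1+O(\varepsilon)$ on the boundary, hence also inside. This gives $r$. Subtracting the poles and applying the maximum principle again gives (13). ∎

## IV. Equivalence with optimal delays

**Theorem 1.** *Assume one of (a)–(c). In case (b), assume that $B$ is large enough to allow (11). In case (c), assume $\tau_s\notin\mathcal X$, and put*
$$\alpha=\frac1{1-\tau_s/\tau_r}.$$
*Then, for all sufficiently small $\varepsilon=\sigma_I^2/2$:*

| | cases (a), (b) | case (c) |
|---|---|---|
| excitatory, $K>0$ | $E=0$, attained | $E\asymp\varepsilon^{\alpha}$ |
| inhibitory, $K<0$ | $E\asymp\varepsilon^3$ | $E\asymp\varepsilon^{\min(\alpha,3)}$ |

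*In each case, admissible networks with $\rho=h$ have error $\asymp\varepsilon$.*

The last assertion follows at once. For $\rho=h$, the mismatch $K\nu^*g_d\hat h(1+j\varphi-Q)$ is uniformly $O(\varepsilon)$ on the imaginary axis. It is $\gtrsim\varepsilon$ at a fixed large frequency, because $\varphi$ is unbounded and $Q-1=O(\varepsilon)$.

We prove the upper bounds here and the lower bounds in Sec. V. By (7) and Lemma 1, exact agreement requires the kernel with transform
$$\hat\rho_*=\frac{\hat h\,Q}{1+j\varphi}.\tag{14}$$
We must determine its sign. In case (b) we use the $\beta$ of (11), and otherwise $\beta=1$.

### A. Positivity

Let $\mathfrak M$ be the convolution algebra of measures on $[0,\infty)$ with norm $\int e^{\gamma_1t}|\eta|(dt)$. Laplace inversion along $\partial\Sigma$ shows that each $\eta\in\mathfrak A$ is the transform of an atom $\eta(\infty)\delta_0$ plus a density satisfying
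$$|\eta(t)|\lesssim\|\eta\|_{\mathfrak A}\,t^{-3/4}e^{-\gamma_2t}.\tag{15}$$
Thus $\mathfrak A$ embeds in $\mathfrak M$. In cases (b) and (c), put
$$t_*=\frac{\log(1/\varepsilon)}{s-\gamma},\qquad\text{so that}\qquad e^{-st_*}=\varepsilon e^{-\gamma t_*}=\varepsilon^{s/(s-\gamma)}=\varepsilon^\alpha .$$

**Lemma 2.** *Let $U=\delta_0+\varepsilon\eta+\sum re^{\lambda_st}dt$ be a real measure, with $r$ as in (13). Let $\kappa\ge0$ satisfy one of the following, uniformly in $\varepsilon$:*

1. *$e^{st}\kappa(t)$ is nondecreasing and bounded, $\int\kappa\ge1/2$, and $\|\eta\|_{\mathfrak M}\lesssim1$;*
2. *$\kappa(t)\asymp(1+t^{-1/2})e^{-st}$, and $\|\eta\|_{\mathfrak A}\lesssim1$.*

*Then, for small $\varepsilon$, $U*\kappa\ge0$ in cases (a) and (b). In case (c), its negative part has mass $O(\varepsilon^\alpha)$.*

*Proof.* Under either hypothesis,
$$(|\eta|*\kappa)(t)\lesssim\kappa(t)\,\big(1+e^{(s-\gamma_1)t}\big).$$
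Under the first, this follows from $\kappa(t-t')\le e^{st'}\kappa(t)$. Under the second, it follows from (15) and $\int_0^t t'^{-3/4}(t-t')^{-1/2}dt'\asymp t^{-1/4}$. In case (a) we have $\gamma_1>s$, so $U*\kappa\ge[1-O(\varepsilon)]\kappa\ge0$.

In the other cases, let $\gamma_s=-\operatorname{Re}\lambda_s=\gamma+O(\varepsilon)$. Estimating the pole terms in the same way gives
$$(U*\kappa)(t)\ge\kappa(t)\big[1-O(\varepsilon e^{(s-\gamma_s)t})\big].$$
This is nonnegative up to time $t_*-O(1)$. Afterwards the negative part is $O(\varepsilon e^{-\gamma_st})$, whose integral is $O(\varepsilon^\alpha)$.

In case (b), by (11), the pole term at these late times is positive and $\gtrsim\varepsilon e^{-\gamma_st}$. It dominates the remainder $O(\varepsilon e^{-\gamma_1t})$. ∎

### B. Construction of the delays

By (5), we can write $\varphi=\chi+\psi$, where $\chi(z)=\sqrt{(z+2s)/D_d}$ and $\|\psi\|_{\mathfrak A}\lesssim1$.

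*Excitation.* For $j>0$, the function $1/(1+j\chi)$ is completely monotone on $(-2s,\infty)$. By Bernstein's theorem it is the transform of a measure $k\ge0$, with $\int e^{2st}k(dt)=1$. Equation (14) becomes
$$\rho_*=U*(h*k),\qquad \hat U=Q\,(1+j\psi\hat k)^{-1}.$$
The last factor is $1+\hat n$ with $\|n\|_{\mathfrak M}=O(\varepsilon)$. Multiplication by it preserves the form (13), with the remainder now bounded in $\mathfrak M$. Indeed,
$$(e^{\lambda_s\cdot}*n)(t)=\hat n(\lambda_s)e^{\lambda_st}-\int_{(t,\infty)}e^{\lambda_s(t-t')}\,n(dt'),$$
and the last term has norm at most $\|n\|_{\mathfrak M}/(\gamma_1-\gamma_s)$.

Lemma 2 now applies with $\kappa=h*k$. In cases (a) and (b), $\rho_*$ is nonnegative, and the choice $\rho=\rho_*$ gives $L_d\equiv L_s$. In case (c), we take for $\rho$ the positive part of $\rho_*$. The factor $g_d(1+j\varphi)$ in (7) is uniformly bounded on the imaginary axis, so the error is $O(\varepsilon^\alpha)$.

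*Inhibition.* For $j<0$, put $w=|j|\chi/(1+j\psi)$, so that $1+j\varphi=(1+j\psi)(1-w)$. Replace (14) by
$$\hat\rho_3=\hat h\,Q\,\frac{1+w+w^2}{1+j\psi}.$$
Inserted in (7), this gives $L_s(1-w^3)$. Since $|L_s|\lesssim\langle\omega\rangle^{-3/2}$ and $|w|\lesssim\varepsilon\langle\omega\rangle^{1/2}$, the error is $O(\varepsilon^3)$.

In the time domain, $\rho_3=\sum_{m=0}^2|j|^m\,U_m*\kappa_m$. Each $\hat U_m=Q(1+j\psi)^{-1-m}$ has the form (13), and
$$\kappa_0=h,\qquad \kappa_1=\frac{s}{\sqrt{D_d}}\,(\delta_0+h)*\frac{e^{-2st}}{\sqrt{\pi t}},\qquad \kappa_2=\frac s{D_d}(\delta_0+h).$$
The two hypotheses of Lemma 2 cover $m=0$ and $m=1$, respectively. The term $m=2$ has negative mass $O(\varepsilon^3)$, because $U_2-\delta_0$ has total variation $O(\varepsilon)$. Taking the positive part of $\rho_3$ gives the stated upper bounds.

All these measures have mass $1+O(\varepsilon)$, so they are admissible.

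## V. Limits of the equivalence

### A. Oscillatory relaxation

Consider case (c) with $\tau_s\notin\mathcal X$, and any admissible network with error $E_\rho$. In the strip $-\gamma_1\le\operatorname{Re}z\le0$, we have $\arg\varphi\to\pm\pi/4$ at infinity. Hence $|1+j\varphi|\ge1/2$ there for small $j$ of either sign. By (7),
$$|\hat\rho(i\omega)-\hat\rho_*(i\omega)|\lesssim E_\rho\langle\omega\rangle^{1/2}.$$

Fix a smooth $\zeta\ge0$, supported in $[0,1]$, with $\hat\zeta(\lambda)\ne0$. Define
$$\mathcal I(t)=\frac1{2\pi i}\int_{i\mathbb R}\hat\rho_*(z)\hat\zeta(z)e^{zt}\,dz .$$
Since $\hat\zeta$ decays rapidly, $|\mathcal I-\rho*\zeta|\lesssim E_\rho$ uniformly in $t$. Since $\rho*\zeta\ge0$, we obtain
$$E_\rho\gtrsim-\mathcal I(t)\qquad\text{for every }t.\tag{16}$$

On the line $\operatorname{Re}z=-\gamma_1$, Lemma 1 gives $\hat\rho_*-\hat h=O(\varepsilon)$. Moving the contour for this difference to that line yields
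$$\mathcal I(t)=(h*\zeta)(t)+2\operatorname{Re}\big(\tilde r\,e^{\lambda_st}\big)+O(\varepsilon e^{-\gamma_1t}),$$
where $|\tilde r|\asymp\varepsilon$ by (12) and (13).

For a fixed $t_0>0$, choose the first $t\ge t_*+t_0$ at which $\tilde re^{\lambda_st}$ is real and negative. This happens within one period of the oscillation. Since $\varepsilon t_*\to0$,
$$\mathcal I(t)\le\varepsilon^\alpha\big[c_1e^{-st_0}-c_2e^{-\gamma t_0}+o(1)\big],$$
with $c_1,c_2>0$ independent of $t_0$. As $s>\gamma$, a large fixed $t_0$ makes the bracket negative and bounded away from zero. Then (16) gives $E_\rho\gtrsim\varepsilon^\alpha$.

This obstruction does not need very high frequencies. We may choose $\zeta$ with $|\hat\zeta(i\omega)|\lesssim e^{-\sqrt{|\omega|}}$. The same bound then holds for the error on the band $|\omega|\le c_3\log^2(1/\varepsilon)$, for a large constant $c_3$.

### B. Inhibitory synapses

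For $j<0$, the responses to the mean and to the variance in (7) have opposite signs on the positive real axis. By (5), they cancel at a point $z_0\sim D/j^2$. Thus $L_d(z_0)=0$ for *every* $\rho$.

The function $L_d-L_s$ is bounded and analytic in the right half-plane, and continuous up to its boundary. The maximum principle and Lemma 1 give, in all three cases,
$$E_\rho\ge|L_s(z_0)|\asymp z_0^{-3/2}\asymp\varepsilon^3 .$$
This completes the proof of Theorem 1. ∎

### C. Beyond linear response

Let $\Phi_s(u)$ and $\Phi_d(u)$ be the stationary emission rates when the presynaptic rate is held at $u$, with the external inputs kept at their tuned values.

**Theorem 2.** *Fix any $\tau_s>0$ and any nondegenerate compact interval $\mathcal U\subset(0,\infty)$. For small $\varepsilon$, every admissible delay network satisfies*
$$\sup_{u\in\mathcal U}|\Phi_d(u)-\Phi_s(u)|\gtrsim\varepsilon .$$

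*Proof.* Write $u=\nu^*+y$, and let $m$ be the mass of $\rho$. In this proof, $q$, $\Lambda(0)$ and $\partial_\mu\nu$ are evaluated at mean input $\mu+Ky$, and $\nu_0=\lim_{\varepsilon\to0}\nu^*$. Since $q$ is increasing,
$$G:=\frac{q(1)}2-\Lambda(0)=\frac{q(1)}{2(s+1)}+\frac s{s+1}\,\frac{q(s)-q(1)}{s-1}\ \ge\ \frac{q(1)}{2(s+1)}.$$
For fixed $y$, (3) and (9) give
$$\frac{\Phi_d-\Phi_s}{\partial_\mu\nu}=(\mu_d-\mu)+(m-1)Ky+\frac{\varepsilon(\beta-1)}2\,q(1)+\varepsilon\Big(1+\frac y{\nu_0}\Big)G+O\big(\varepsilon^2+|m-1|^2\big).$$

The functions $1$, $y$, $q(1)$ and $(1+y/\nu_0)G$ are real analytic on the whole $y$ axis. As $Ky\to-\infty$, (2) shows that $q(1)\to\infty$, so the fourth function outgrows the other three. Also, $q(1)$ is positive and nonconstant, so it is not affine. The four functions are therefore linearly independent on every interval.

Choose four points $y_i$, with $\nu_0+y_i$ in the interior of $\mathcal U$, at which their values form an invertible matrix. If $|m-1|$ is below a small constant, the error at one of these points is $\gtrsim\varepsilon+|m-1|$. Otherwise it is $\gtrsim1$, because the white-noise rate increases strictly with the mean input. ∎

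## VI. Discussion

In the cases covered by Theorem 1, the exponential distribution is never optimal. How much can be gained depends on the ratio $\tau_s/\tau_r$, which is invisible at zeroth order. For excitatory networks with oscillatory relaxation, the optimal exponent diverges as $\tau_s\uparrow\tau_r$. Beyond that point, a network of one-dimensional Markovian neurons has exactly the same transfer function as the filtered network. In the other direction, $\alpha\to1$ as $\tau_s/\tau_r\to0$. So no admissible prescription achieves an error $O(\sigma_I^{2+\delta})$, with a fixed $\delta>0$, for all LIF networks.

### A. Comparison with previous studies

The closest work is the zeroth-order equivalence of [1,2]. For fast synapses, Refs. [3,4] reduce colored noise to white noise by shifting threshold and reset together. This holds to first order in $\sqrt{\tau_s}$ and, in [4], up to moderate frequencies. For the LIF neuron such a shift is a change of bias, which our admissible networks already use. Stationary rates have been obtained for white plus correlated noise at short and long correlation times [5], and for colored noise at arbitrary correlation times [10]. We know of no earlier optimization over delay distributions in this problem.

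Several of our tools are borrowed. The Hermite expansion in the noise variable is standard [11] and was used numerically for neuronal spectra in [12]. The equation $M=0$ belongs to the spectral theory of population densities [13–15]. The commutator step in Lemma 1 adapts a ladder-operator device from [4]. Section V A is a quantitative use of the Pringsheim–Landau principle, by which the transform of a nonnegative measure has a real leading singularity [16]. Section V B uses the classical constraint imposed by a right-half-plane zero in control theory [17].

### B. Limitations

The results concern the mean-field diffusion model of LIF neurons, and they do not control corrections from finite synaptic jumps. In particular, the inhibitory term $\varepsilon^3$ comes from frequencies of order $J^{-2}$, where those corrections may matter. The constants are not claimed to be uniform as $D\to0$ or $\tau_s\to\tau_r$.

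Theorem 1 leaves out $\tau_s=\tau_r$, the set $\mathcal X$, and degenerate slowest modes when $\tau_s<\tau_r$. It does not cover changes of the neuron model, or changes of the variance larger than $O(\sigma_I^2)$. Finally, equal transfer functions give equal denominators in the finite-size power spectrum of [1]. We make no claim about its numerator.

## VII. Appendix

### A. Estimates for the white-noise operator

Let $z$ be large in a sector $|\arg z|\le\pi-\delta$. The function
$$\Psi(x)=\frac{W_z(x)}{W_z(\theta)}\,e^{[(\theta-\mu)^2-(x-\mu)^2]/4D}$$
is the square-integrable solution of $(z-D\partial_x^2+V_0)\Psi=0$ with $\Psi(\theta)=1$, where $V_0=(x-\mu)^2/4D-1/2$.

Write $\Psi=\Psi_0+\Psi_1$, with $\Psi_0=e^{\sqrt{z/D}\,(x-\theta)}$. Then $\Psi_1=-(z-D\partial_x^2+V_0)^{-1}V_0\Psi_0$, with a Dirichlet condition at $\theta$. Both $\Psi_0$ and $V_0\Psi_0$ have $L^2$ norm $O(|z|^{-1/4})$. Self-adjointness gives $\|\Psi_1\|_{L^2}=O(|z|^{-5/4})$, and the equation then gives $\|\Psi_1''\|_{L^2(v,\theta)}=O(|z|^{-1/4})$. By interpolation, uniformly on $[v,\theta]$,
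$$\Psi_1=O(|z|^{-1}),\qquad \Psi_1'=O(|z|^{-1/2}).$$
Since $q=[W_z'(\theta)-W_z'(v)]/[W_z(\theta)-W_z(v)]$, this proves (5). By the Cauchy–Schwarz inequality it also shows that
$$f_z(p):=\frac{\int W_z\,p}{zM(z)}=O(|z|^{-1/4}\|p\|).$$

Let $A_D$ be $A$ without the reinjection term. It is self-adjoint and negative on $H$, has compact resolvent, and satisfies $D\|p'\|^2=\langle(1-A_D)p,p\rangle$. So $\mathcal G=(z-A_D)^{-1}$ obeys $\|\mathcal G\|\lesssim|z|^{-1}$ and $\|\partial_x\mathcal G\|\lesssim|z|^{-1/2}$. The trace inequality $|p(v)|^2\lesssim\|p\|\,\|(1-A_D)^{1/2}p\|$ and duality give
$$\|\mathcal G\delta_v\|\lesssim|z|^{-3/4},\qquad \|\partial_x\mathcal G\delta_v\|\lesssim|z|^{-1/4}.$$
Testing against $W_z$ shows that $\mathcal Gp+f_z(p)\,\mathcal G\delta_v$ has flux $f_z(p)$, so it equals $(z-A)^{-1}p$. This proves (6), and shows that $A$ has compact resolvent.

An eigenfunction of $A$ has nonzero flux, by uniqueness for the differential equation. Eigenspaces are therefore one-dimensional, and by (4) each eigenvalue $\ell$ satisfies $\ell M(\ell)=0$. Conversely, if $\ell M(\ell)=0$, then $W_\ell$ annihilates the range of $\ell-A$, so $\ell$ is an eigenvalue.

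For $\ell=0$, the eigenfunction with unit flux has integral $M(0)\ne0$, so it lies outside $H_0$. All other eigenfunctions lie in $H_0$. At a simple zero of $M$, we have $\int W_\ell p=\ell M'(\ell)\ne0$, which excludes a Jordan block.

Finally, $F(z)=W_z(v)/W_z(\theta)$ is the Laplace transform of the interspike interval density. So $|F|<1$ for $\operatorname{Re}z\ge0$, $z\ne0$, and all zeros of $M$ have negative real part.

### B. Occurrence of the three cases

Case (a) holds for all sufficiently slow synapses.

For case (c), let $\mu>\theta$. As $D\to0$, the integral (2) converges locally uniformly to $\Gamma(z)[(\mu-\theta)^{-z}-(\mu-v)^{-z}]$, which has zeros on the imaginary axis. By Hurwitz's theorem, $\gamma\to0$. Take $D$ so small that $\gamma<\min(1,s)$. The slowest zeros are then nonreal.

The zeros of $z\mapsto W_z(x)$ are $-a_n(x)$, where the $a_n(x)$ are the Dirichlet eigenvalues on $(-\infty,x)$. Domain monotonicity gives $a_n(v)>a_n(\theta)>a_1(\mu)=1$. Hadamard's factorization therefore yields, for $\omega>0$,
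$$\partial_\omega\log|F(-\gamma+i\omega)|=\sum_n\left[\frac{\omega}{(a_n(v)-\gamma)^2+\omega^2}-\frac{\omega}{(a_n(\theta)-\gamma)^2+\omega^2}\right]<0 .$$
Thus $F=1$ has only one conjugate pair of solutions on this line, and they are simple.

For case (b), take the noise-dominated value $\mu=(\theta+v)/2$. Let $o_z$ solve the differential equation of $W_z$ with $o_z(\mu)=0$ and $o_z'(\mu)=1$. By symmetry, $M(z)=2W_{z+1}(\mu)\,o_z(\theta)$. The first factor equals $1/\Gamma(1+z/2)$ times a nonvanishing function, so it has simple zeros at $-2,-4,\dots$. The second has simple real zeros, at the negatives of the Dirichlet eigenvalues on $(\mu,\theta)$. By rescaling, the first of these eigenvalues is strictly monotone in $D$. Hence the slowest zero is real and simple for all but at most one value of $D$.
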